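\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}_\infty}
\newcommand{\gs}{\mathrel{\ge_{\rm sos}}}
\newcommand{\ls}{\mathrel{\le_{\rm sos}}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Blind Separation of Dependent, Scattered Bounded Sources\\
by Local Gain Control in a Wide Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks with local learning rules separate dependent bounded sources in
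simulations, but they come without a guarantee of global convergence or a bound
on learning time. We construct a recurrent network that has both. Its synapses
are fixed, and only the signed gains of its units adapt. We consider square
noiseless mixtures of sources that lie in a centered box and satisfy a scattering
condition, and we assume that neural activity equilibrates between updates. From
every initial state, the expected time-averaged separation error then falls below
a prescribed level. The sources may be correlated and nonstationary. For pairwise
Markov random fields with bounded total interaction per source, for example, the
network size and the number of samples are polynomial. This remains true when all
but an inverse polynomial fraction of the source vectors are chosen in the box by
an adversary. The polynomials have large degree, so the result is one of
principle. It rests on a convex lifting of Bounded Similarity Matching and a
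sum-of-squares certificate whose degree does not depend on the number of sources.
\end{abstract}

\noindent\textbf{Index Terms:} Blind Source Separation, Bounded Component
Analysis, Local Update Rule, Gain Control, Sum of Squares.

\section{Introduction}

Biological and neuromorphic circuits must learn online, with each adaptive
element using only the signals available to it. Blind source separation is a
basic test of what such local learning can do. In this paper, we ask whether a
local rule can separate \emph{dependent} sources with the guarantee one expects
of an efficient algorithm: success from every initial state after polynomially
many samples.

Local rules have been derived for independent sources \cite{isomura,bahroun} and
for nonnegative uncorrelated sources \cite{nsm}. Erdogan and Pehlevan \cite{bsm}
introduced Bounded Similarity Matching (BSM) for bounded uncorrelated sources. Its
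new ingredient is a diagonal weighting of the output similarities, which their
network learns through homeostatic gain control. Later networks handle correlated
sources \cite{detmax,pem}. The theory for these networks concerns optima of
nonconvex objectives or fixed points of the updates, and convergence is shown by
simulation. Global convergence has been proved for a linear Hebbian/anti-Hebbian
network that learns a principal subspace \cite{lipshutz}.

Bounded Component Analysis explains why boundedness can replace independence
\cite{cruces,erdogan,pmf}, but its identifiability theorems do not supply
efficient algorithms. The one in \cite{bsm} also requires the sample to contain
all $2^d$ corners of the box of $d$ sources. Polynomial-time algorithms are known
for independent sources \cite{fjk}, for uniform sources with a small fraction of
outliers \cite{jkv}, and for some dependent sparse sources \cite{bks}. These
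algorithms are not local.

We make two contributions, both for noiseless square mixtures of sources that are
scattered in the sense of Section~\ref{sec:setting}. First, we lift BSM to a
convex problem in the gains of a wide layer, and prove that its optima separate
the sources to any prescribed accuracy (Theorem~\ref{thm:opt}). Second, we solve
this problem online with a recurrent network whose gains follow a local rule.
Assuming that activity equilibrates between updates, we bound its time-averaged
error from every initial state (Theorem~\ref{thm:net}). For a fixed level of
source variability, its size and learning time are polynomial in the remaining
parameters. Section~\ref{sec:examples} verifies the scattering condition for
several families of dependent sources. To our knowledge, this is the first global
polynomial guarantee for a local rule that separates dependent bounded sources.

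The construction uses several known ideas. The lifting belongs to the
sum-of-squares hierarchy \cite{lasserre,parrilo}, written in an interpolation
basis \cite{lofberg}. Duong et al.\ \cite{duong} showed that gain control in a
fixed overcomplete network can whiten its input, and one of our two circuits has
their connectivity. The main new step is the certificate in
Appendix~\ref{ap:cert}. Our network is far too wide for practical use, and we make
no claim about convergence of the $d$-neuron network of \cite{bsm}.

\section{Source Separation Setting}
\label{sec:setting}

We study blind bounded source separation (BBSS) under these assumptions.
\begin{itemize}[leftmargin=*]
\item The source vectors $s_1,s_2,\ldots$ lie in $\cB=[-1,1]^d$, $d\ge2$. As in
\cite{bsm}, the box has been centered. Its unknown side lengths are absorbed in
the mixing matrix.
\item The mixtures are $x_t=As_t$, where $A\in\R^{d\times d}$ is unknown and
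$\|A\|,\|A^{-1}\|\le\kappa$ for a known $\kappa$. They are not whitened. The rows
$w_1^\top,\ldots,w_d^\top$ of $A^{-1}$ are the separating filters.
\item Given the past, including the state of the network, the law of $s_t$ is
scattered in the following sense. This law may change with $t$.
\end{itemize}

Fix a variability level $\sigma\in(0,1]$, and put
$k=\lceil4/\sigma^2\rceil$. A \emph{box mixture} is a law on $\cB$ of the form
$z+\varepsilon\circ a$. Here $(z,a)$ is an arbitrary random pair with $a\ge0$, the
product $\circ$ is entrywise, and, given $(z,a)$, the signs
$\varepsilon\in\{\pm1\}^d$ are unbiased and $2k$-wise independent. In words, one
draws a sub-box with center $z$ and half-widths $a$, and then one of its corners.

\begin{definition}
A law $\cP$ on $\cB$ is \emph{$(\sigma,\delta,\rho)$-scattered}, where $\rho>0$,
if for every set $S$ of at most $k$ sources there is a box mixture $\nu_S$ with
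$\cP\ge\rho\,\nu_S$ whose half-widths satisfy
\begin{equation}\label{eq:wide}
a_i\ge1-\delta\ \text{ a.s.\ for } i\in S,\qquad
\E\prod_{i\notin S}a_i^{2\beta_i}\ge\sigma^{2|\beta|}
\end{equation}
for every multi-index $\beta$ supported outside $S$ with $|\beta|\le k$.
\end{definition}

Only $k$ sources at a time have to approach their bounds, while the others retain
some variability. The remaining mass $1-\rho$ is unrestricted within the box.

\section{Lifted BSM: A Convex Formulation of BBSS}
\label{sec:lift}

BSM seeks outputs $Y$ with entries in $[-1,1]$ and small positive diagonal weights
$D$ such that $X^\top X=Y^\top DY$ for the whitened data $X$.\footnote{The
argument in \cite{bsm} proves separation for the cost $\sum_iD_{ii}$. The stated
cost $\sum_iD_{ii}^2$ can favor mixing: for standardized bounds $6$ and $1$, it
equals $1297$ at the separator and $2401/2$ after a $45^\circ$ rotation. We do not
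use that theorem.} If output $i$ has filter $g_i$, the constraint reads
$\sum_iD_{ii}g_ig_i^\top=I$. It is linear in the weights, and the nonconvexity
comes from the filters. We therefore freeze the filters, use many of them, and
allow weights of both signs. We call these weights gains.

Our filters are the lattice points
\[
\cG=\{g\in\mathbb{Z}_{\ge0}^d:\|g\|_1\le4k+1\},\qquad
m=|\cG|=\binom{d+4k+1}{4k+1}.
\]
Every polynomial $f$ of degree at most $4k+1$ satisfies Lagrange's formula
\begin{equation}\label{eq:lagrange}
f(w)=\sum_{g\in\cG}L_g(w)f(g),\qquad
L_g(w)=\binom{4k+1-\sum_iw^{(i)}}{4k+1-\|g\|_1}
\prod_{i}\binom{w^{(i)}}{g^{(i)}}.
\end{equation}
Thus signed gains on $\cG$ can imitate any single filter $w$.

Each output $j=1,\ldots,d$ has its own module of $m$ units, with gains
$D_j=(D_{jg})_{g\in\cG}$. Write $D=(D_1,\ldots,D_d)$ and
$\av{f}_j=\sum_gD_{jg}f(g)$. Output $j$ is the gain-weighted sum of the responses
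$g^\top x$, clipped to $[-1,1]$. Hence $y=\operatorname{clip}(Wx)$, where row $j$
of $W$ is $\av{g}_j^\top$. The weighted similarity of the responses to $x$ and
$x'$ is $x^\top Qx'$, where
\[
Q=\sum_{j=1}^d\av{gg^\top}_j .
\]

To express boundedness, let $V\subset\R^m$ consist of the vectors
$(q(g))_{g\in\cG}$ with $\deg q\le2k$, and let $\Pi$ be the orthogonal projector
onto $V$. Define the symmetric operator
\[
H_j(x)=\Pi\,\diag\big(D_{jg}(1-g^\top x)\big)\,\Pi\quad\text{on }V .
\]
Then $H_j(x)\succeq0$ means that $\av{q^2(1-g^\top x)}_j\ge0$ whenever
$\deg q\le2k$.

The match $Q=I$ is appropriate only for whitened mixtures of uncorrelated sources.
We replace it by a determinant criterion, in the spirit of \cite{erdogan,pmf}. To
assign sources to outputs, we add a weak graded bias along a fixed unit vector
$c$, as in Brockett's sorting flow \cite{brockett}. This gives the convex problem
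\emph{Lifted BSM}:
\begin{align*}
\underset{D:\ Q\succ0}{\text{maximize}}\quad
&J(D)=\log\det Q+\tau\sum_{j=1}^d j\,\av{c^\top g}_j\\
\text{subject to}\quad
&\av{1}_j=1,\quad H_j(x)\succeq0,\quad H_j(-x)\succeq0
\quad\text{for all $j$ and all inputs $x$.}
\end{align*}

We assume that, after relabeling the sources and changing their signs,
\begin{equation}\label{eq:gap}
c^\top w_1\ge\omega,\qquad c^\top w_i-c^\top w_{i-1}\ge\omega\quad(2\le i\le d)
\end{equation}
for some $\omega\in(0,1]$. A uniformly random $c$ violates this with probability
at most $\kappa d^{5/2}\omega$. Indeed, each of the $d^2$ vectors $w_i$ and
$w_i\pm w_l$ ($i<l$) has norm at least $1/\kappa$, so its inner product with $c$
lies in $[-\omega,\omega]$ with probability at most $\kappa\sqrt d\,\omega$. With
this labeling, we measure the separation error by
\[
\cE(D)=\min\{1,\|WA-I\|_F^2\}.
\]
For a target error $\eta\in(0,1]$, we set
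\begin{equation}\label{eq:par}
c_k=\frac1{40k4^k},\qquad
\tau=\frac{c_k\,\eta\omega}{4000\,\kappa^2d^4},\qquad
\delta=\frac{\tau\eta\omega}{1000\,d}.
\end{equation}

By \eqref{eq:lagrange}, the gains $D^*_{jg}=L_g(w_j)$ give $\av f_j=f(w_j)$ for
$\deg f\le4k+1$. They are therefore feasible for all inputs in $A\cB$, and they
give $W=A^{-1}$. The next theorem shows that the lifting creates no spurious
optimum.

\begin{theorem}\label{thm:opt}
Assume \eqref{eq:gap} and \eqref{eq:par}, and let $\cP$ be
$(\sigma,\delta,\rho)$-scattered. Impose the constraints of Lifted BSM at $x=As$
for $\cP$-almost every $s$. Then every feasible $D$ with $J(D)\ge J(D^*)$, and in
particular every maximizer, satisfies $\cE(D)\le\eta/2$.
\end{theorem}
\begin{proof}
See Appendices~\ref{ap:cert} and~\ref{ap:opt}.
\end{proof}

\section{Adaptive Lifted BSM via a Network with Local Gain Updates}
\label{sec:net}

The condition $H_j(x)\succeq0$ says that a certain linear recurrent circuit has no
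growing mode. A network can therefore detect a violated constraint through its own
fluctuations.

At step $t$, let $x$ be $x_t$ multiplied by a fresh random sign, so that learning
sees both polarities. Unit $(j,g)$ carries three signals. The first is its
feedforward response $r_g=g^\top x$. The second is a lateral activity $v_{jg}$.
The third is the input $u_g=g^\top\xi$ from a shared pool of $d$ interneurons with
activity $\xi$. On a fast time scale $t'$,
\begin{align}
dv_j&=-\Big[\Pi\big(D_j\circ(1-r)\circ v_j\big)+\mu_jv_j\Big]dt'
+\sqrt2\,\Pi\,dB_j,\qquad v_j\in V,\label{eq:v}\\
d\xi&=-\Big[\sum_{j,g}D_{jg}u_g\,g+\mu_0\xi\Big]dt'+\sqrt2\,dB_0,\label{eq:xi}
\end{align}
where $B_0,\ldots,B_d$ are independent Brownian motions. The synaptic weights $g$
and $\Pi$ depend only on $d$ and $k$. Circuit \eqref{eq:xi} is a noise-driven
version of the circuit in \cite{duong}.

Each leak $\mu_j$, $0\le j\le d$, is the smallest nonnegative number for which its
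circuit is stable and has total stationary variance at most a fixed level $L$. The
stationary laws are centered Gaussians with covariances
\[
C_j=(H_j(x)+\mu_jI)^{-1}\ \text{ on }V,\qquad C_0=(Q+\mu_0I)^{-1}.
\]
The variance cap bounds all their relaxation times by $L$. As in
\cite{bsm,duong}, we idealize the separation of time scales: the leaks take these
values, and each update uses one fresh sample of the stationary activities.

The gains are updated by
\begin{equation}\label{eq:rule}
\Delta_{jg}=\chi\,(1-r_g)\,v_{jg}^2+u_g^2+\tau j\,c^\top g,\qquad
D_{jg}\leftarrow D_{jg}+\gamma\,(\Delta_{jg}-\bar\Delta_j),
\end{equation}
where $\chi,\gamma>0$ and $\bar\Delta_j$ is the mean of $\Delta_{jg}$ over module
$j$. The quantity $\Delta_{jg}$ depends only on the unit's own three signals and a
fixed bias. Its first term is homeostatic: it lowers the gain of a fluctuating
unit whose response exceeds the clipping level. Subtracting $\bar\Delta_j$ is the
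usual subtractive normalization \cite{miller}, and it preserves $\av1_j=1$. Apart
from synaptic transmission, the only shared signals are this scalar in each module
and the scalar leak in each circuit.

\begin{theorem}\label{thm:net}
Consider the setting of Section~\ref{sec:setting}, with \eqref{eq:gap} and
\eqref{eq:par}. Suppose that the law of each $s_t$ given the past is
$(\sigma,\delta,\rho)$-scattered. There are $\chi,L,\gamma$, depending only on
$\sigma,d,\kappa,\rho,\eta,\omega$, with the following property. From any initial
gains $D^{(1)}$ that sum to one in each module, the rule \eqref{eq:rule} with
stationary activities satisfies
\[
\frac1T\sum_{t=1}^T\E\,\cE(D^{(t)})\le\eta
\qquad\text{for all}\qquad
T\ge\frac{C(k)\,(\kappa d)^{O(k)}\,(1+\|D^{(1)}\|^2)}{\rho^2(\eta\omega)^8}.
\]
Here $C(k)$ depends only on $k=\lceil4/\sigma^2\rceil$, and the constant in $O(k)$
is absolute. The network has $dm\le(d+1)^{4k+2}$ adaptive units.
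\end{theorem}
\begin{proof}
See Appendix~\ref{ap:net}.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Samples with Few Corners}
Take $z=0$, $a=\mathbf1$ and $\sigma=1$, so that $k=4$. There are $8$-wise
independent sign vectors supported on $O(d^4)$ points \cite{abi}. The empirical
law of any sample in $\cB$ containing these corners is $(1,0,\rho)$-scattered for
some $\rho>0$. Theorem~\ref{thm:opt} thus applies with $O(d^4)$ suitable corners,
in place of the $2^d$ corners and the uncorrelatedness assumed in \cite{bsm}.

\subsection{Sources with Common Causes}
Suppose that the sources are independent given a latent variable $U$ of any
dimension. Given $U$, let each source have variance at least $2\sigma^2$, and mass
at least $\pi$ in each of $[-1,-1+\delta]$ and $[1-\delta,1]$. Then their law is
$(\sigma,\delta,\pi^{2k})$-scattered.

To see this, draw two copies $s',s''$ independently given $U$. Put $z=(s'+s'')/2$
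and $a=|s'-s''|/2$. With independent signs, $z+\varepsilon\circ a$ has the law of
$s$. Obtain $\nu_S$ by conditioning on $a_i\ge1-\delta$ for all $i\in S$, an event
of probability at least $\pi^{2k}$. Given this event and $U$, the other $a_i$ are
independent with $\E a_i^2\ge\sigma^2$. Jensen's inequality gives \eqref{eq:wide}.

For instance, take an arbitrary signal in $\cB$, and independently replace each
coordinate by a uniform value with probability $\vartheta$. Then we may take
$\sigma^2=\vartheta/6$ and $\pi=\vartheta\delta/2$.

\subsection{Interacting Sources}
Let $s$ have a density on $\cB$ proportional to
\begin{equation}\label{eq:mrf}
\exp\Big(\sum_{\{i,l\}}f_{il}(s^{(i)},s^{(l)})\Big),\qquad
\sum_{l\ne i}\|f_{il}\|_\infty\le\Lambda\ \text{ for all }i.
\end{equation}
The graph and the potentials are arbitrary, and $\Lambda$ need not be small. This
law is scattered with $\sigma^2=e^{-2\Lambda}/3$ and
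$\rho=(\delta e^{-2\Lambda})^k$.

We use the coupling of Edwards and Sokal \cite{es}. Given $s$, switch off each
edge independently with probability
$\exp(-f_{il}-\|f_{il}\|_\infty)\ge e^{-2\|f_{il}\|_\infty}$. An edge that is off
contributes a constant factor to the joint density. Call a source free if all its
edges are off. Given the edge states, the free sources are independent, uniform,
and independent of the others. Hence the law is a box mixture, with
$(z_i,a_i)=(0,|s^{(i)}|)$ for free sources and $(s^{(i)},0)$ otherwise.

Obtain $\nu_S$ by conditioning on every $i\in S$ being free with
$a_i\ge1-\delta$. This event has probability at least
$(\delta e^{-2\Lambda})^k$. Given it, all sources in the support of $\beta$ are
free with probability at least $e^{-2\Lambda|\beta|}$, because this bound holds
given $s$. Their half-widths are then independent and uniform on $[0,1]$. Since
$1/(2n+1)\ge3^{-n}$, condition \eqref{eq:wide} follows.

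Mixing a scattered law with any other law on $\cB$ only rescales $\rho$.
Theorem~\ref{thm:net} with $\omega=1/(100\kappa d^{5/2})$ therefore gives the
following.

\begin{corollary}
Fix $\Lambda$. At each step, let $s_t$ be a fresh draw from a law \eqref{eq:mrf}
with probability $\pi_0$. Otherwise, let it be chosen in $\cB$ by an adversary who
knows $A$ and the current gains. With probability at least $0.99$ over a uniform
$c$, a network of size polynomial in $d$ reaches expected time-averaged error
$\eta$ after a number of samples polynomial in $d$, $\kappa$, $1/\eta$, $1/\pi_0$
and $1+\|D^{(1)}\|$.
\end{corollary}

\appendix

\section{A Sum-of-Squares Certificate}
\label{ap:cert}

Fix box mixtures $\nu_S$ satisfying \eqref{eq:wide}. Regard $g$ as a variable, and
put
\[
h=(1-\delta)A^\top g,\qquad p=\|h\|^2,\qquad Z=\sum_i(h_i-h_i^3)^2 .
\]
We write $f\gs f'$ if $f-f'$ is a sum of squares of polynomials. Everything
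compared has degree at most $4k$, so the polynomials being squared have degree at
most $2k$. Such sums of squares form a closed convex cone and can therefore be
averaged. A polynomial in $h_1^2,\ldots,h_d^2$ with nonnegative coefficients is a
sum of squares.

For a sequence $I\in\{1,\ldots,d\}^k$, let $h_I=\prod_lh_{I_l}$, and let $S(I)$ be
its set of entries. Define
\[
\Gamma=\sum_Ih_I^2\;\E_{s\sim\nu_{S(I)}}\big[1-(g^\top As)^{2k}\big].
\]
This polynomial selects $k$ sources according to their weight in the filter. It
then tests boundedness on samples in which those sources are near their bounds.

\begin{lemma}\label{lem:cert}
$1-p\gs\Gamma/k+c_kZ$.
\end{lemma}

\begin{proof}
\emph{Step 1: expanding the moments.}
Apply the binomial theorem to $(h^\top z+\sum_ih_ia_i\varepsilon_i)^{2k}$.
Averaging over $\varepsilon$ removes the odd powers of the second summand, and the
remaining terms are averages of squares. We keep only the term with no factor
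$h^\top z$, and use \eqref{eq:wide} and $g^\top As=h^\top s/(1-\delta)$. This
gives
\[
\E_{\nu_S}(g^\top As)^{2k}\gs\sum_{|\beta|=k}\frac{(2k)!}{\prod_i(2\beta_i)!}\,
\sigma^{2\sum_{i\notin S}\beta_i}\,h^{2\beta}.
\]
The multinomial coefficient equals $(k!/\prod_i\beta_i!)\,R$, where
$R=(2k-1)!!/\prod_i(2\beta_i-1)!!$. Its first factor counts the sequences $I'$ of
length $k$ with multiplicities $\beta$. Consequently,
\begin{equation}\label{eq:G}
\Gamma\ls p^k-G,\qquad G=\sum_{I,I'}h_I^2h_{I'}^2\,R(I')\,\sigma^{2u(I,I')},
\end{equation}
where $u(I,I')$ is the number of positions of $I'$ whose entry is absent from $I$.

\emph{Step 2: comparing coefficients.}
Let $N=p^{2k}-\sum_ih_i^{4k}$. We claim that
\begin{equation}\label{eq:coef}
G\gs p^{2k}+N/20 .
\end{equation}
Fix $\alpha$ with $|\alpha|=2k$. Take $2k$ balls, $\alpha_i$ of them of color $i$,
and order them uniformly at random. Let $I$ list the first $k$ colors and $I'$ the
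last $k$. The ratio of the coefficients of $h^{2\alpha}$ in $G$ and in $p^{2k}$ is
$\E[R\sigma^{2u}]$. It equals $1$ if only one color occurs. In all other cases we
show that $\E\log(R\sigma^{2u})\ge1/20$, which gives \eqref{eq:coef} by Jensen's
inequality.

We have $R=\prod_{l=1}^k(2l-1)/(2n_l-1)$, where $n_l$ counts the occurrences of
$I'_l$ among $I'_1,\ldots,I'_l$. Condition on a given ball being in position $l$
of $I'$, and suppose that its color has $n$ balls in total. Each other position
has this color with probability $\phi=(n-1)/(2k-1)$, so
$\E(2n_l-1)=1+2(l-1)\phi$. The color is absent from $I$ with probability at most
$2^{1-n}$, and with probability zero if $n>k$. By concavity of the logarithm,
\begin{equation}\label{eq:balls}
\E\log(R\sigma^{2u})\ge\frac12\sum_{\text{balls}}
\Big(F(n)-\mathbf 1_{\{n\le k\}}2^{1-n}\log\sigma^{-2}\Big),
\qquad
F(n)=\frac1k\sum_{l=1}^k\log\frac{2l-1}{1+2(l-1)\phi}.
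\end{equation}
Since $F\ge0$, balls with $n>k$ make a nonnegative contribution.

For $n\le k$ we have two bounds on $F$. First, $\phi\le1/2$ and $k\ge4$, so
$F(n)\ge\frac34\log\frac32\ge0.3$. Second, $1+2(l-1)\phi\le n$, and
\[
\sum_{l=1}^k\log(2l-1)\ge\frac12\int_0^{2k}\log t\,dt=k\log(2k/e).
\]
As $k\ge4/\sigma^2$ and $8>e^2$, this gives
$F(n)\ge1-\log n+\log\sigma^{-2}$. Combine the two bounds with weights
$1-2^{1-n}$ and $2^{1-n}$, and use $\log n\le0.7+(n-2)/2$. The summand in
\eqref{eq:balls} is then at least
\[
0.3+2^{1-n}(0.7-\log n)\ge0.3-(n-2)2^{-n}\ge0.1 .
\]
If at least two colors occur, some ball has $n\le k$. This proves
\eqref{eq:coef}.

\emph{Step 3: lowering the degree.}
We have the identity
\[
p^k-p^{2k}=k(1-p)-(1-p)^2\sum_{n=k}^{2k-1}\sum_{l=0}^{n-1}p^l.
\]
Together with \eqref{eq:G} and \eqref{eq:coef}, it yields
\begin{equation}\label{eq:defect}
k(1-p)-\Gamma\gs N/20+(p+p^2)(1-p)^2 .
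\end{equation}
Let $O=\sum_{i\ne l}h_i^2h_l^2$. Comparing coefficients gives $O\ls p^2$,
$\ p^{2k-2}O\ls N$ and $\sum_ih_i^2(p-h_i^2)^2\ls pO$.

The univariate polynomial $4^kp^{2k-2}+2(1-p)^2-p$ is nonnegative on $[0,\infty)$,
as one sees by treating $p\le1/2$ and $p\ge1/2$ separately. Every such polynomial
has the form $f_0+pf_1$ with sums of squares $f_0,f_1$ \cite[Part~VI]{ps}, so it
is a sum of squares in $h$. Multiplying by $O$ gives
$pO\ls4^kN+2p^2(1-p)^2$. Finally, writing $1-h_i^2=(1-p)+(p-h_i^2)$, we obtain
\[
Z\ls2p(1-p)^2+2pO\ls2\cdot4^kN+(2p+4p^2)(1-p)^2
\ls40\cdot4^k\big(k(1-p)-\Gamma\big),
\]
where the last step is \eqref{eq:defect}. This is the assertion.
\end{proof}

\section{Proof of Theorem 1}
\label{ap:opt}

We prove an inequality that also covers infeasible gains, as
Theorem~\ref{thm:net} requires. The letter $K$ denotes bounds of the form
$C(k)(\kappa d)^{O(k)}$, which may change from line to line and depend on nothing
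else. Let
\[
\zeta_j(x)=\max\{0,-\lambda_{\min}(H_j(x))\},\qquad
\bar\zeta_j=\max_{|S|\le k}\E_{s\sim\nu_S}\big[\zeta_j(As)+\zeta_j(-As)\big].
\]

\begin{lemma}\label{lem:key}
Assume \eqref{eq:gap} and \eqref{eq:par}. There is a matrix $P\succ0$ with
$\tr P\le d\kappa^2$ such that
\[
J_P(D)=\tr(PQ)-\log\det P-d+\tau\sum_jj\av{c^\top g}_j
\]
satisfies, for all gains with $\av1_j=1$ for every $j$,
\begin{equation}\label{eq:key}
J(D^*)-J_P(D)\ge\frac{\tau\omega}{32}\Big(\cE(D)-\frac\eta2\Big)
-K\sum_j\bar\zeta_j .
\end{equation}
\end{lemma}

For feasible $D$, the bound $\cP\ge\rho\nu_S$ gives $\bar\zeta_j=0$. Also
$J(D)\le J_P(D)$, because $\log\det(PQ)\le\tr(PQ)-d$. Theorem~\ref{thm:opt}
therefore follows from the lemma.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
\emph{Step 1: approximate positivity.}
Put $\ell=g^\top As$. For $\deg q\le2k$, the definition of $\zeta_j$ gives
\[
\av{q^2(1\mp\ell)}_j\ge-\zeta_j(\pm As)\sum_{g\in\cG}q(g)^2 .
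\]
We apply this to the identities $2q^2=q^2(1-\ell)+q^2(1+\ell)$ and
\[
h_I^2(1-\ell^{2k})=\frac12\sum_{n=0}^{k-1}\sum_\pm
\big(h_I\,\ell^n(1\pm\ell)\big)^2(1\mp\ell).
\]
On $\cG$, both $\|h\|$ and $|\ell|$ are at most $(4k+1)\kappa\sqrt d$. Averaging
over $s$ shows that, for every sum of squares $f$ of degree at most $4k$,
\begin{equation}\label{eq:pos}
\av f_j\ge-\bar\zeta_j\sum_{g\in\cG}f(g),
\qquad\text{and}\qquad \av\Gamma_j\ge-K\bar\zeta_j .
\end{equation}

\emph{Step 2: the choice of $P$.}
Let $M=2\kappa d$, $\lambda_0=0$ and $\lambda_i=c^\top w_i/(1-\delta)$, so that
$c^\top g=\sum_i\lambda_ih_i$. Define
\[
\varphi_j=\sum_{l=1}^j\frac{\lambda_l+\lambda_{l-1}}2,\qquad
\psi_i=i\lambda_i-\varphi_i .
\]
All of $\varphi_j$, $\psi_i$ and $j\lambda_i$ lie in $[0,M]$, and
$\varphi_j\ge\omega/2$. By \eqref{eq:gap}, the number
\begin{equation}\label{eq:slack}
\varphi_j+\psi_i-j\lambda_i=\varphi_j-\varphi_i-(j-i)\lambda_i
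\end{equation}
is zero for $i=j$ and at least $\omega/2$ for $i\ne j$. Take
\[
P=(1-\delta)^2A\,\diag(1-\tau\psi_i)\,A^\top .
\]
Since $\tau M\le1/2$ and $\delta\le1/2$, we have $P\succ0$,
$\tr P\le d\kappa^2$, and
\begin{align*}
\log\det P&\ge2\log|\det A|-4d\delta-\tau\textstyle\sum_i\psi_i-\tau^2dM^2,\\
\tr(PQ)&=\textstyle\sum_j\av{p-\tau\sum_i\psi_ih_i^2}_j,\\
J(D^*)&=-2\log|\det A|+\tau(1-\delta)\textstyle\sum_j(\varphi_j+\psi_j).
\end{align*}
With $\Phi_j=\varphi_j+\sum_i\psi_ih_i^2-j\sum_i\lambda_ih_i$, these combine to
\begin{equation}\label{eq:split}
J(D^*)-J_P(D)\ge\sum_j\av{1-p+\tau\Phi_j}_j-5d\delta-\tau^2dM^2 .
\end{equation}

\emph{Step 3: a single module.}
Let $e_j$ be the $j$th standard basis vector. We have
\begin{align*}
\Phi_j&=\varphi_j(1-p)+\sum_i(\varphi_j+\psi_i-j\lambda_i)h_i^2
+\sum_ij\lambda_i(h_i^2-h_i),\\
\|h-e_j\|^2&=(1-p)+2\sum_{i\ne j}h_i^2+2(h_j^2-h_j).
\end{align*}
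By the bounds on \eqref{eq:slack}, there are $b_i\in[0,M]$ with
\[
\Phi_j-\frac\omega4\|h-e_j\|^2\gs\Big(\varphi_j-\frac\omega4\Big)(1-p)
+\sum_ib_i(h_i^2-h_i).
\]
Put $\theta=\eta\omega/(1000Md^2)$, so that $\tau M=c_k\theta$. Then
\[
h_i^2-h_i=\tfrac12(h_i^2-h_i)^2+(h_i^3-h_i)\big(1-\tfrac12h_i\big)
\gs-\frac{(h_i-h_i^3)^2}{4\theta}-\theta(2+h_i^2).
\]
Hence $\sum_ib_i(h_i^2-h_i)\gs-MZ/(4\theta)+M\theta(1-p)-3M\theta d$. Let
$b=1+\tau(\varphi_j-\omega/4+M\theta)$, which lies in $[1,2]$.
Lemma~\ref{lem:cert} now gives
\begin{equation}\label{eq:module}
1-p+\tau\Phi_j-\frac{\tau\omega}4\|h-e_j\|^2+3\tau M\theta d
\gs b(1-p)-\frac{c_k}4Z\gs\frac bk\,\Gamma .
\end{equation}

For any vector $n$, we have $\|h-e_j\|^2\gs2n^\top(h-e_j)-\|n\|^2$, so
\eqref{eq:module} remains true after this substitution. Choose
$n=(\av h_j-e_j)/\max\{1,\|\av h_j-e_j\|\}$. Then
\[
\av{2n^\top(h-e_j)-\|n\|^2}_j\ge E_j:=\min\{1,\|\av h_j-e_j\|^2\}.
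\]
After the substitution, the difference between the outer sides of
\eqref{eq:module} is a sum of squares. Since $\|n\|\le1$, it is at most $K$ on
$\cG$. Thus \eqref{eq:pos} yields
\begin{equation}\label{eq:one}
\av{1-p+\tau\Phi_j}_j\ge\frac{\tau\omega}4E_j-3\tau M\theta d-K\bar\zeta_j .
\end{equation}

\emph{Step 4: collecting the errors.}
Row $j$ of $WA$ is $\av h_j^\top/(1-\delta)$, so
$\cE(D)\le8\sum_jE_j+8d\delta^2$. Insert this and \eqref{eq:one} into
\eqref{eq:split}. Apart from the terms $K\bar\zeta_j$, the errors total at most
\[
6d\delta+\tau^2dM^2+3\tau M\theta d^2\le\frac{6+1+3}{1000}\,\tau\eta\omega
\le\frac{\tau\eta\omega}{64}.
\]
This proves \eqref{eq:key}.
\end{proof}

\section{Proof of Theorem 2}
\label{ap:net}

Let $K_0\ge d\kappa^2$ be a valid value of $K$ in \eqref{eq:key}, and choose
\[
\chi=\frac{\tau\eta\omega}{256\,dm},\qquad L=\frac{2K_0}{\rho\chi}.
\]
We first show that the mean update points toward $D^*$ whenever the error is
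large. Stars denote values at $D^*$, and a dot denotes the inner product on
$\R^{dm}$. Given $D$ and $x$,
\begin{equation}\label{eq:drift}
\E[\Delta\cdot(D^*-D)\mid D,x]
=\chi\sum_j\tr\big(C_j(H_j^*(x)-H_j(x))\big)+\tr\big(C_0(Q^*-Q)\big)
+\tau\sum_jj\big(c^\top w_j-\av{c^\top g}_j\big).
\end{equation}

\emph{The lateral circuits.}
Minimality of the leaks gives $\mu_j\tr C_j=\mu_jL$ for $0\le j\le d$. For
$j\ge1$, stability gives $\mu_j\ge\zeta_j(x)$, and therefore
\[
\tr(C_jH_j(x))=\dim V-\mu_jL\le m-L\zeta_j(x).
\]
Moreover, $H_j^*(x)\succeq0$ for every $x\in A\cB$. The first term of
\eqref{eq:drift} is thus at least $\chi L\sum_j\zeta_j(x)-\chi dm$.

\emph{The interneuron circuit.}
The matrix $C_0$ maximizes $\log\det C-\tr(C(Q+\mu_0I))$ over $C\succ0$. Compare
it with the matrix $P$ of Lemma~\ref{lem:key}. Since $\tr P\le L$ and
$\mu_0\tr C_0=\mu_0L$,
\[
\log\det C_0-\tr(C_0Q)\ge\log\det P-\tr(PQ).
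\]
Also $\tr(C_0Q^*)\ge\log\det C_0+\log\det Q^*+d$. Hence the last two terms of
\eqref{eq:drift} sum to at least $J(D^*)-J_P(D)$. This argument does not require
$Q$ to be positive definite.

\emph{Averaging over the input.}
Condition on the past, and use the box mixtures $\nu_S$ of the conditional law of
$s_t$. Scattering, the random sign and $\zeta_j\ge0$ imply
$\E[\zeta_j(x)\mid\text{past}]\ge\rho\bar\zeta_j/2$. The lateral circuits
therefore contribute at least $K_0\sum_j\bar\zeta_j-\chi dm$, which cancels the
last term of \eqref{eq:key}. We obtain
\begin{equation}\label{eq:progress}
\E\big[\Delta^{(t)}\cdot(D^*-D^{(t)})\mid\text{past}\big]
\ge\frac{\tau\omega}{32}\Big(\cE(D^{(t)})-\frac{5\eta}8\Big).
\end{equation}

\emph{Summing over time.}
We finish with the standard argument for online gradient methods
\cite{zinkevich}. Given $D$ and $x$, each circuit is Gaussian with total variance
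at most $L$. Therefore $\E\sum_gv_{jg}^4\le3L^2$ and $\E u_g^4\le3\|g\|^4L^2$. It
follows that $\E\|\Delta^{(t)}\|^2\le\Omega:=KL^2$, whatever the gains.

Subtractive normalization is an orthogonal projection onto a subspace that
contains $D^*-D^{(t)}$. Hence
\[
\|D^{(t+1)}-D^*\|^2\le\|D^{(t)}-D^*\|^2
-2\gamma\,\Delta^{(t)}\cdot(D^*-D^{(t)})+\gamma^2\|\Delta^{(t)}\|^2 .
\]
Take expectations, apply \eqref{eq:progress}, and sum over $t$. With
$\gamma=\tau\eta\omega/(128\,\Omega)$, this gives
\[
\frac1T\sum_{t=1}^T\E\,\cE(D^{(t)})\le\frac{3\eta}4
+\frac{16\,\|D^{(1)}-D^*\|^2}{\tau\omega\gamma T}.
\]
The right side is at most $\eta$ once
$T\ge8192\,\Omega\,\|D^{(1)}-D^*\|^2/(\tau\eta\omega)^2$. Finally,
\eqref{eq:lagrange} and $\|w_j\|\le\kappa$ give $\|D^*\|\le K$, and \eqref{eq:par}
gives $1/(\tau\eta\omega)\le K(\eta\omega)^{-2}$ and
$\Omega\le K\rho^{-2}(\eta\omega)^{-4}$. This is the stated bound on $T$. \qed

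\end{document}
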